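\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\,\mathrm d}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ew}{\mathbf{E}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\skp}[2]{\langle #1,#2\rangle}
\newcommand{\dcon}{\overset{d}{\longrightarrow}}

\begin{document}
\title{On the central limit theorem for the sample autocovariance of a
renewal sampled moving average: a proof without mixing}
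\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brandes and Curato proved that the sample autocovariances and
autocorrelations of a L\'evy driven moving average, observed at independent
renewal times, are asymptotically normal. We give a short proof of their
theorem. The stochastic integrals are cut off at neighbouring sampling times,
which produces a finitely dependent sequence, and one covariance bound
controls the error. The argument uses no mixing theory. It also shows that
the logarithmic moment conditions of the theorem, and its additional
condition for the mean corrected estimators, can be dropped.
\end{abstract}

\noindent{\bf Mathematics subject classification:} 60F05, 60G10, 60G51, 62M10.

\medskip
\noindent{\bf Key words:} central limit theorem, L\'evy process, long memory,
$m$-dependence, moving average, renewal sampling, sample autocovariance.

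\section{Introduction}

This paper is concerned with the limit theory of Brandes and Curato \cite{BC}
for moving averages observed at random times. The setting is as follows. Let
$L=(L_t)_{t\in\R}$ be a real two-sided L\'evy process with $\ew(L_1)=0$ and
$\sigma^2:=\ew(L_1^2)\in(0,\infty)$. For $\mu\in\R$ and a kernel
$f\in L^2(\R)$, put
\begin{equation}\label{X}
X_t:=\mu+\int_\R f(t-s)\rmd L_s\,,\quad t\in\R\,.
\end{equation}
The waiting times $W=(W_j)_{j\in\Z}$ are i.i.d., nonnegative and independent
of $L$, with $P(W_1>0)>0$. The sampling times and the observations are
\begin{equation}\label{Y}
T_0:=0\,,\qquad T_k-T_{k-1}:=W_k\,,\qquad Y_k:=X_{T_k}\,,\quad k\in\Z\,.
\end{equation}
These assumptions are in force throughout. They imply $T_m\to\infty$ and
$T_{-m}\to-\infty$ almost surely (a.s.) as $m\to\infty$.

For equidistant sampling, the asymptotic normality of the sample
autocovariances is due to Cohen and Lindner \cite{CL}; see Nielsen and
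Pedersen \cite{NP} for general quadratic forms. As in discrete time
(Brockwell and Davis \cite[Section 7.3]{BD}), one restricts $f$ to a bounded
interval and applies the central limit theorem for finitely dependent
sequences. Under renewal sampling this truncation does not give finite
dependence in general, since arbitrarily many observations may fall into a
short interval. Brandes and Curato therefore show that the truncated sequence
is exponentially strongly mixing, and obtain their main result
\cite[Theorem 4.7]{BC} from a limit theorem for such sequences (Bradley
\cite[Corollary 10.20]{Bradley}). For this they assume
\begin{equation}\label{log}
\ew\big(L_1^4(\log^+|L_1|)^2\big)<\infty\quad\text{and}\quad
\int_\R f(s)^4(\log^+|f(s)|)^2\rmd s<\infty\,.
\end{equation}

The mixing approach was developed further by Brandes, Curato and Stelzer
\cite{BCS}, and it is used for CARMA processes by Bosserhoff, Francisci and
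Stelzer \cite{BFS}. Two recent papers treat partial sums without logarithmic
moments. Berger and Strobel \cite{BS} consider $m$-dependent almost periodic
processes under non-lattice sampling, and Ould Haye and Philippe \cite{OP}
handle long memory kernels by conditioning on the sampling times. We know of
no proof of \cite[Theorem 4.7]{BC} other than the original one.

Our proof rests on two choices. First, we cut the integral defining $Y_k$ at
the sampling times $T_{k-m}$ and $T_{k+m}$. This is the familiar idea of
regeneration at renewal epochs, and it restores finite dependence for every
waiting time distribution. Secondly, we split $Y_kY_{k+p}$ into its
conditional mean given $W$ and a remainder, and truncate only the remainder.
The conditional mean involves just $p$ waiting times, so it needs no
truncation. The error is then conditionally centred, and its covariances are
bounded by the same estimate that shows the limiting variance to be finite.

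In this way the mixing estimate, the mixing central limit theorem and the
transfer of logarithmic moments from $L$ to $X$ all disappear. So do the
computations of limiting covariances for the truncated estimators and between
truncated and untruncated ones. The result is also stronger: \eqref{log} is
replaced by $\ew(L_1^4)<\infty$ and $f\in L^4(\R)$, and the mean corrected
estimators require no additional hypothesis.

Section 2 introduces the truncation and a standard approximation lemma.
Section 3 illustrates them on the sample mean. The main theorem is proved in
Section 4, which relies on Section 2 only. Section 5 applies it to long
memory kernels, and Section 6 contains closing comments.

\section{Preliminaries}

Write $\skp{\cdot}{\cdot}$ for the inner product of $L^2(\R)$, $\|\cdot\|_r$
for the norm of $L^r(\R)$, and $I(g):=\int_\R g(s)\rmd L_s$ for
$g\in L^2(\R)$. The map $I$ is linear, with
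\begin{equation}\label{iso}
\ew(I(g))=0\,,\qquad \ew(I(g_1)I(g_2))=\sigma^2\skp{g_1}{g_2}\,.
\end{equation}
Since $L$ has stationary increments, the joint law of a family of such
integrals does not change when all integrands are translated by the same
amount.

Our integrands will depend measurably on $W$. As for $X_{T_k}$, the integral
is then obtained by inserting the random integrand into a jointly measurable
version of $I$.\footnote{One such version is $\limsup_n I(\pi_ng)$, where
$\pi_ng$ is the first member of a fixed dense sequence of step functions that
lies within $L^2$-distance $2^{-n}$ of $g$. By Fubini's theorem, a change of
version alters the result only on a null set. For integrands supported in a
fixed half-line we may thus use step functions supported in that half-line.}
As $W$ and $L$ are independent, these integrands can be treated as
deterministic conditionally on $W$. For $k\in\Z$ and $m\in\N$ let
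\[
f_k(s):=f(T_k-s)\,,\qquad J_k=J_k^{(m)}:=(T_{k-m},T_{k+m}]\,.
\]
Then $Y_k=\mu+I(f_k)$ and $\|f_k\|_r=\|f\|_r$, and $J_0\uparrow\R$ a.s.\ as
$m\to\infty$.

We call a strictly stationary sequence $(V_k)_{k\in\Z}$ \emph{finitely
dependent} if $(V_k)_{k\le -m}$ and $(V_k)_{k\ge m}$ are independent for some
$m\in\N$.

\begin{proposition}\label{dep}
Fix $m\in\N$ and let
\[
\xi_k^{(m)}:=\big(T_{k+p}-T_k\,,\ I(f_{k+p}\ind{J_k})\big)_{|p|\le m}\,,
\quad k\in\Z\,.
\]
Then $(Y_k,\xi_k^{(m)})_{k\in\Z}$ is strictly stationary, and
$(\xi_k^{(m)})_{k\in\Z}$ is finitely dependent.
\end{proposition}

\begin{proof}
For stationarity we condition on $W$, in the spirit of
\cite[Proposition 2.1]{BC}. With $(\theta w)_j:=w_{j+1}$ we have
$T_{k+1}(w)=w_1+T_k(\theta w)$ for all $k$. So the integrands belonging to
$k+1$ and $w$ are those belonging to $k$ and $\theta w$, all translated by
$w_1$, and the time differences agree. Hence the law of
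$(Y_{k+1},\xi^{(m)}_{k+1})_k$ given $W=w$ is that of $(Y_k,\xi^{(m)}_k)_k$
given $W=\theta w$. Since $\theta W$ has the law of $W$, stationarity follows.

If $k\le-m$, then $J_k\subset(-\infty,0]$ and $\xi_k^{(m)}$ involves only
times $T_j$ with $j\le0$. It is thus a function of
$\big((W_j)_{j\le0},(L_t)_{t\le0}\big)$. In the same way, $\xi_k^{(m)}$ is a
function of $\big((W_j)_{j\ge1},(L_t)_{t\ge0}\big)$ if $k\ge m$. These two
pairs are independent.
\end{proof}

For a real sequence $V$ put $S_n(V):=n^{-1/2}\sum_{k=1}^nV_k$. The only
central limit theorem we use is the classical one of Hoeffding and Robbins
\cite{HR} and Diananda \cite{Di}; see \cite[Theorem 6.4.2]{BD}. When the
limiting variance is zero, it is just Chebyshev's inequality.

\begin{theorem}\label{HR}
If $V$ is a strictly stationary, finitely dependent real sequence with mean
zero and finite variance, then
$S_n(V)\dcon N\big(0,\sum_{k\in\Z}\ew(V_0V_k)\big)$ as $n\to\infty$.
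\end{theorem}

The next lemma is a version of the usual approximation argument, cf.\
\cite[Proposition 6.3.9]{BD}.

\begin{lemma}\label{approx}
Let $U$ and $U^{(m)}$, $m\ge m_0$, be real sequences with mean zero and
finite variance, such that $(U_k,U_k^{(m)})_{k\in\Z}$ is strictly stationary
and $U^{(m)}$ is finitely dependent for each $m$. With $D^{(m)}:=U-U^{(m)}$,
suppose that
\begin{itemize}
\item[\rm(i)] $\sum_{k\in\Z}|\ew(U_0U_k)|<\infty$,
\item[\rm(ii)] $\sum_{k\in\Z}\sup_m|\ew(D_0^{(m)}D_k^{(m)})|<\infty$,
\item[\rm(iii)] $\ew|D_0^{(m)}|^2\to0$ as $m\to\infty$.
\end{itemize}
Then $S_n(U)\dcon N(0,v)$, where $v:=\sum_{k\in\Z}\ew(U_0U_k)$.
\end{lemma}

\begin{proof}
Each of the three sequences $V=U,U^{(m)},D^{(m)}$ satisfies
\[
\ew|S_n(V)|^2=\sum_{|k|<n}(1-|k|/n)\,\ew(V_0V_k)\,.
\]
Thus $\ew|S_n(U)|^2\to v$ and
$\ew|S_n(U^{(m)})|^2\to v_m:=\sum_k\ew(U_0^{(m)}U_k^{(m)})$, while
\[
\sup_n\ew|S_n(U)-S_n(U^{(m)})|^2\le\varepsilon_m^2
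:=\sum_{k\in\Z}|\ew(D_0^{(m)}D_k^{(m)})|\,.
\]
Each summand is at most $\ew|D_0^{(m)}|^2$, so $\varepsilon_m\to0$ by (ii),
(iii) and dominated convergence. The triangle inequality in $L^2(P)$ gives
$|\sqrt v-\sqrt{v_m}|\le\varepsilon_m$. By Theorem \ref{HR}, for every
$t\in\R$,
\[
\limsup_{n\to\infty}\big|\ew\,\e^{itS_n(U)}-\e^{-t^2v/2}\big|
\le|t|\varepsilon_m+\big|\e^{-t^2v_m/2}-\e^{-t^2v/2}\big|\,,
\]
and the right-hand side tends to zero as $m\to\infty$.
\end{proof}

\section{Sample Mean}

Let $\overline Y_n:=\frac1n\sum_{k=1}^nY_k$. The following is
\cite[Theorem 3.2]{BC} without its logarithmic moment conditions.

\begin{theorem}\label{mean}
Let $Y$ be given by \eqref{X} and \eqref{Y}, and suppose that
\begin{equation}\label{short}
\sum_{k=1}^\infty\ew\int_\R|f(u)f(u+T_k)|\rmd u<\infty\,.
\end{equation}
Then the series
\[
\sigma_{\overline Y}^2:=\sum_{k\in\Z}\cov(Y_0,Y_k)
=\sigma^2\sum_{k\in\Z}\ew\int_\R f(u)f(u+T_k)\rmd u
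\]
converges absolutely, and
$\sqrt n\,(\overline Y_n-\mu)\dcon N(0,\sigma_{\overline Y}^2)$ as
$n\to\infty$.
\end{theorem}

\begin{proof}
Take $U_k:=I(f_k)$ and $U_k^{(m)}:=I(f_k\ind{J_k})$, so that
$D_k^{(m)}=I(f_k\ind{J_k^c})$. Formula \eqref{iso} gives the stated
covariances. It also bounds both $|\ew(U_0U_k)|$ and
$|\ew(D_0^{(m)}D_k^{(m)})|$ by $\sigma^2\ew\|f_0f_k\|_1$, which is even in $k$
and summable by \eqref{short}. Finally,
$\ew|D_0^{(m)}|^2=\sigma^2\ew\|f_0\ind{J_0^c}\|_2^2\to0$ by dominated
convergence. Now apply Proposition \ref{dep} and Lemma \ref{approx}.
\end{proof}

\section{Sample Autocovariance}

From now on $\mu=0$, $\ew(L_1^4)<\infty$ and $f\in L^2(\R)\cap L^4(\R)$. Let
$\eta:=\sigma^{-4}\ew(L_1^4)$, so that $c_4:=(\eta-3)\sigma^4$ is the fourth
cumulant of $L_1$. The autocovariance $\gamma(p):=\ew(Y_0Y_p)$ at lag
$p\in\N_0$ is estimated by
\[
\gamma_n^*(p):=\frac1n\sum_{k=1}^nY_kY_{k+p}\quad\text{and}\quad
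\widehat\gamma_n(p):=\frac1n\sum_{k=1}^{n-p}
(Y_k-\overline Y_n)(Y_{k+p}-\overline Y_n)\,.
\]
Our one condition on the dependence is
\begin{equation}\label{cond}
\sum_{k\in\Z}a_k<\infty\,,\qquad
a_k:=\ew\bigg[\int_\R f(u)^2f(u+T_k)^2\rmd u
+\bigg(\int_\R|f(u)f(u+T_k)|\rmd u\bigg)^2\bigg]\,.
\end{equation}

We work with the centred product
\[
Q(g_1,g_2):=I(g_1)I(g_2)-\sigma^2\skp{g_1}{g_2}\,,
\]
which is bilinear. Its covariances are given by a well-known formula, see
\cite[Lemma 3.2]{CL}, \cite[Lemma 4.1]{BC} and \cite[Lemma 4.1]{NP}. We
include a proof.

\begin{lemma}\label{four}
For deterministic $g_1,\dots,g_4\in L^2(\R)\cap L^4(\R)$,
\begin{equation}\label{QQ}
\begin{split}
\ew\big(Q(g_1,g_2)Q(g_3,g_4)\big)={}&c_4\int_\R g_1g_2g_3g_4\rmd s\\
&+\sigma^4\skp{g_1}{g_3}\skp{g_2}{g_4}+\sigma^4\skp{g_1}{g_4}\skp{g_2}{g_3}\,.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
An increment of $L$ over an interval of length $t$ has fourth cumulant
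$c_4t$, and cumulants add over independent summands. So for step functions
$g$,
\[
\ew(I(g)^4)=c_4\|g\|_4^4+3\sigma^4\|g\|_2^4\,.
\]
If step functions converge to $g$ in both $L^2(\R)$ and $L^4(\R)$, this
identity shows that their integrals form a Cauchy sequence in $L^4(P)$. It
therefore extends to all $g\in L^2(\R)\cap L^4(\R)$. A symmetric $4$-linear
form is determined by its diagonal, so $\ew(I(g_1)\cdots I(g_4))$ equals the
right-hand side of \eqref{QQ} plus $\sigma^4\skp{g_1}{g_2}\skp{g_3}{g_4}$. By
\eqref{iso}, centring removes this last term.
\end{proof}

The next bound serves for the limiting variance and for the truncation error
alike.

\begin{proposition}\label{bound}
Let $h\in\N_0$ and assume \eqref{cond}. There is a summable sequence
$(b_k)_{k\in\Z}$ such that
\[
\big|\ew\big(Q(g_1,g_2)Q(g_3,g_4)\big)\big|\le b_k
\]
whenever $k\in\Z$, $p,q\in\{0,\dots,h\}$, and the $g_i$ are integrands
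depending on $W$ with
\[
|g_1|\le|f_0|\,,\quad|g_2|\le|f_p|\,,\quad|g_3|\le|f_k|\,,\quad
|g_4|\le|f_{k+q}|\,.
\]
\end{proposition}

\begin{proof}
The variable $A_{i,j}:=\|f_if_j\|_2^2+\|f_if_j\|_1^2$ is a function of
$T_j-T_i$, which has the law of $T_{j-i}$. Hence $\ew(A_{i,j})=a_{j-i}$. Use
\eqref{QQ} conditionally on $W$, and apply $2|xy|\le x^2+y^2$ to each of its
three terms, with $x=g_1g_3$ and $y=g_2g_4$ in the first. With
$C:=|c_4|+\sigma^4$ this gives
\[
2\,\big|\ew\big(Q(g_1,g_2)Q(g_3,g_4)\,\big|\,W\big)\big|
\le C\,(A_{0,k}+A_{p,k+q}+A_{0,k+q}+A_{p,k})\,.
\]
Taking expectations, we see that $b_k:=2C\sum_{|j|\le h}a_{k+j}$ will do.
\end{proof}

We come to the main theorem. In the notation of \cite{BC}, let
$F(s,t):=\int_\R f(u+s)f(u+t)\rmd u$, so that $F(T_i,T_j)=\skp{f_i}{f_j}$, and
\begin{align*}
\kappa_f(p,k,l):={}&(\eta-3)\sigma^4\,
\ew\int_\R f(u)f(u+T_p)f(u+T_k)f(u+T_l)\rmd u\\
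&+\sigma^4\ew\big(F(0,T_k)F(T_p,T_l)\big)
+\sigma^4\ew\big(F(0,T_l)F(T_p,T_k)\big)\,.
\end{align*}

\begin{theorem}\label{main}
Let $Y$ be given by \eqref{X} and \eqref{Y} with $\mu=0$. Suppose that
$\ew(L_1^4)<\infty$, that $f\in L^2(\R)\cap L^4(\R)$, and that \eqref{cond}
holds. Let $h\in\N_0$.

\smallskip
\noindent{\rm(a)} As $n\to\infty$,
\[
\sqrt n\,\big(\gamma_n^*(0)-\gamma(0),\dots,\gamma_n^*(h)-\gamma(h)\big)'
\dcon N(0,\mathbf Z)\,,
\]
where $\mathbf Z=(\mathbf Z_{pq})_{p,q=0,\dots,h}$ is given by the absolutely
convergent series
\[
\mathbf Z_{pq}=\sigma^4\sum_{k=-q+1}^{p-1}\cov\big(F(0,T_p),F(T_k,T_{k+q})\big)
+\sum_{k\in\Z}\kappa_f(p,k,k+q)\,.
\]

\noindent{\rm(b)} The same convergence holds with $\widehat\gamma_n$ in place
of $\gamma_n^*$.

\smallskip
\noindent{\rm(c)} Let $h\ge1$ and $\|f\|_2>0$. Put
$\rho(p):=\gamma(p)/\gamma(0)$, $\rho_n^*(p):=\gamma_n^*(p)/\gamma_n^*(0)$ and
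$\widehat\rho_n(p):=\widehat\gamma_n(p)/\widehat\gamma_n(0)$. Then
\[
\sqrt n\,\big(\rho_n^*(1)-\rho(1),\dots,\rho_n^*(h)-\rho(h)\big)'
\dcon N(0,\mathbf W)\,,
\]
and the same holds with $\widehat\rho_n$ in place of $\rho_n^*$. Here, for
$p,q=1,\dots,h$,
\[
\mathbf W_{pq}=\big(\mathbf Z_{pq}-\rho(p)\mathbf Z_{0q}-\rho(q)\mathbf Z_{p0}
+\rho(p)\rho(q)\mathbf Z_{00}\big)/\gamma(0)^2\,.
\]
\end{theorem}

\begin{proof}
(a) For $p\in\{0,\dots,h\}$ write
\begin{equation}\label{split}
Y_kY_{k+p}-\gamma(p)=M_{p,k}+Q(f_k,f_{k+p})\,,\qquad
M_{p,k}:=\sigma^2F(T_k,T_{k+p})-\gamma(p)\,.
\end{equation}
By \eqref{iso}, every $Q$-term has conditional mean zero given $W$, and
$M_{p,k}$ is a bounded, centred function of
$T_{k+p}-T_k=W_{k+1}+\dots+W_{k+p}$. So $M$-terms and $Q$-terms are
uncorrelated, and Lemma \ref{four} yields
\[
\cov(Y_0Y_p,Y_kY_{k+q})=\ew(M_{p,0}M_{q,k})+\kappa_f(p,k,k+q)\,.
\]
By independence of the waiting times, the first term vanishes unless
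$-q<k<p$. The second is at most $b_k$ in modulus, by Proposition \ref{bound}.
Hence these covariances are absolutely summable over $k$, with sum
$\mathbf Z_{pq}$. By stationarity, $\mathbf Z$ is symmetric.

Fix $\lambda\in\R^{h+1}$, and for $m>h$ set
\begin{align*}
U_k&:=\sum_{p=0}^h\lambda_p\big(Y_kY_{k+p}-\gamma(p)\big)\,,\\
U_k^{(m)}&:=\sum_{p=0}^h\lambda_p
\big(M_{p,k}+Q(f_k\ind{J_k},f_{k+p}\ind{J_k})\big)\,.
\end{align*}
Both are centred and square integrable. The quantities $M_{p,k}$ and
$\int_{J_k}f_kf_{k+p}\rmd s$ are determined by $(T_{k+j}-T_k)_{|j|\le m}$, so
$U_k^{(m)}$ is a fixed measurable function of $\xi_k^{(m)}$. Proposition
\ref{dep} thus provides the stationarity and finite dependence required in
Lemma \ref{approx}. We have just verified condition (i) of that lemma, with
$v=\lambda'\mathbf Z\lambda$.

In the difference $U_k-U_k^{(m)}$ the $M$-terms cancel. By \eqref{split} and
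bilinearity,
\begin{equation}\label{D}
D_k^{(m)}=\sum_{p=0}^h\lambda_p
\big(Q(f_k\ind{J_k^c},f_{k+p})+Q(f_k\ind{J_k},f_{k+p}\ind{J_k^c})\big)\,.
\end{equation}
Proposition \ref{bound} gives
$|\ew(D_0^{(m)}D_k^{(m)})|\le4\big(\sum_p|\lambda_p|\big)^2b_k$ for all $m$,
which is (ii). For (iii), let $Q(g_1,g_2)$ be one of the terms in \eqref{D}
with $k=0$. By \eqref{QQ} and the Cauchy--Schwarz inequality,
\[
\ew\big(Q(g_1,g_2)^2\big)\le
\ew\big(|c_4|\,\|g_1\|_4^2\|g_2\|_4^2+2\sigma^4\|g_1\|_2^2\|g_2\|_2^2\big)\,.
\]
Each norm on the right is bounded by the corresponding norm of $f$. One of
$g_1,g_2$ carries the factor $\ind{J_0^c}$, so its two norms tend to zero
a.s.\ as $m\to\infty$. Bounded convergence proves (iii). Therefore
$S_n(U)\dcon N(0,\lambda'\mathbf Z\lambda)$, and the Cram\'er--Wold theorem
gives (a).

\smallskip
(b) Let $\Gamma_n:=\sum_{|k|<n}|\gamma(k)|$. Since
$\gamma(k)=\sigma^2\ew\skp{f_0}{f_k}$, we have $\gamma(k)^2\le\sigma^4a_k$. So
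for every $N\in\N$,
\[
\Gamma_n\le\Gamma_N+\sigma^2\Big(2n\sum_{|k|\ge N}a_k\Big)^{1/2}\,,
\]
which shows that $\Gamma_n=o(\sqrt n)$. For $n>p$,
\[
\widehat\gamma_n(p)-\gamma_n^*(p)=-\frac1n\sum_{k=n-p+1}^nY_kY_{k+p}
-\frac{\overline Y_n}{n}\sum_{k=1}^{n-p}(Y_k+Y_{k+p})
+\frac{n-p}{n}\,\overline Y_n^{\,2}\,.
\]
A sum of at most $n$ consecutive $Y_k$ has second moment at most $n\Gamma_n$.
Hence, by the Cauchy--Schwarz inequality,
\[
\sqrt n\,\ew|\widehat\gamma_n(p)-\gamma_n^*(p)|
\le\frac{p\gamma(0)+3\Gamma_n}{\sqrt n}\to0\,,
\]
and (b) follows from (a) by Slutsky's lemma.

\smallskip
(c) We have $\gamma(0)=\sigma^2\|f\|_2^2>0$. At the point
$(\gamma(0),\dots,\gamma(h))'$, the map $x\mapsto x_p/x_0$ has gradient
$(e_p-\rho(p)e_0)/\gamma(0)$, where $e_0,\dots,e_h$ are the unit vectors. The
delta method, applied to (a) and (b), gives both assertions.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.7]{BC}, with the same matrices
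$\mathbf Z$ and $\mathbf W$. Indeed, besides \eqref{log} and
$f\in L^2(\R)\cap L^4(\R)$, that theorem assumes
\begin{gather*}
\sum_{k\in\Z}\ew\int_\R|f(u)f(u+T_p)f(u+T_k)f(u+T_{k+q})|\rmd u<\infty\,,
\quad p,q\in\{0,\dots,h\}\,,\\
\sum_{k\in\Z}\ew\bigg[\bigg(\int_\R|f(u)f(u+T_k)|\rmd u\bigg)^2\bigg]<\infty\,.
\end{gather*}
The first condition for $p=q=0$, together with the second, is exactly
\eqref{cond}. For $\widehat\gamma_n$ and $\widehat\rho_n$ it assumes
\eqref{short} in addition, which we have not used.
\end{remark}

\section{An Application to Long Memory Kernels}

For discrete time linear processes it is known that estimating the mean does
not affect the limit law of the sample autocovariances under moderately long
memory, see Hosking \cite{Ho}. Since Theorem \ref{main} does not require
\eqref{short}, it gives the same conclusion under renewal sampling. The
exponent $3/4$ below is the one known for $\gamma_n^*$ under equidistant
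sampling \cite{CL,NP}.

\begin{corollary}\label{long}
Let $\mu=0$, $\ew(L_1^4)<\infty$ and $|f(u)|\le K(1+|u|)^{-\alpha}$ for some
$K>0$ and $\alpha>3/4$. Then the hypotheses of Theorem \ref{main} hold for
every waiting time distribution with $P(W_1>0)>0$.
\end{corollary}

\begin{proof}
Clearly $f\in L^2(\R)\cap L^4(\R)$, and we may assume $\alpha<1$. By scaling,
$\int_\R|u|^{-\alpha}|u+t|^{-\alpha}\rmd u$ is a finite multiple of
$|t|^{1-2\alpha}$ for $t\neq0$. Using this for $|t|>1$ and the
Cauchy--Schwarz inequality for $|t|\le1$, we get
\[
\int_\R|f(u)f(u+t)|\rmd u\le K_1(1+|t|)^{1-2\alpha}
\]
for a constant $K_1$. Moreover,
$|f(u)f(u+t)|\le K^2(1+|t|)^{-\alpha}\le K^2(1+|t|)^{1-2\alpha}$. Hence
$a_k\le K_2\,\ew\big((1+|T_k|)^{-\beta}\big)$ with a constant $K_2$ and
$\beta:=4\alpha-2>1$. Choose $r>0$ with $\delta:=P(W_1>r)>0$. For $k\ge1$,
Hoeffding's inequality for the number of $j\in\{1,\dots,k\}$ with $W_j>r$
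gives $P(T_k\le r\delta k/2)\le\e^{-\delta^2k/2}$. So
\[
a_{-k}=a_k\le K_2\big((r\delta k/2)^{-\beta}+\e^{-\delta^2k/2}\big)\,,
\]
and \eqref{cond} follows.
\end{proof}

\begin{remark}
Let $f(u)=(1+|u|)^{-\alpha}$ with $\alpha>1/2$.

\noindent(a) Suppose $\ew(W_1)<\infty$. From $f(u+t)\ge f(u)f(t)$ and Jensen's
inequality we obtain $\rho(k)\ge(1+k\,\ew(W_1))^{-\alpha}$ for $k\ge0$. Thus
for $3/4<\alpha\le1$ condition \eqref{short} fails, while Corollary
\ref{long} applies.

\noindent(b) If $T_k=k$, then
$\int_0^kf(u)f(u+k)\rmd u\ge k(1+2k)^{-2\alpha}$, so \eqref{cond} fails for
$\alpha\le3/4$; compare \cite[Remark 3.3]{CL}. The range $\alpha>1/2$ in
\cite[Remark 4.5]{BC} should accordingly read $\alpha>3/4$. This does not
affect Theorem 4.7 of that paper.
\end{remark}

\section{Conclusion}

Once the truncation window is measured in numbers of observations, a renewal
sampled moving average can be handled with the same classical limit theorem
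as an equidistantly sampled one. The results of Brandes and Curato on the
sample mean and the sample autocovariance then hold with finite second and
fourth moments, respectively, as in the lattice case of Cohen and Lindner.
The independence of $W$ and $L$ enters both Proposition \ref{dep} and the
conditional centring in \eqref{split}, so the argument does not cover
sampling times that depend on the driving process.

\end{document}
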